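# Horseshoe Predictive Minimaxity from a Pointwise Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai and Ročková (2026) showed that the Horseshoe predictive density, calibrated to a known sparsity level, attains the exact asymptotic minimax Kullback–Leibler risk in the sparse Gaussian sequence model. We give a short, self-contained proof. The Horseshoe marginal density is comparable to the maximum of a Gaussian density and a multiple of a Cauchy density, and one deterministic inequality for this maximum controls signals of every size. This yields their risk bound with its remainder term removed. The same two facts handle the hierarchical Horseshoe prior without any study of the posterior of the global scale. Under a weaker theta-min condition, its risk is at most a constant per signal. With no such condition, it attains the exact minimax constant adaptively.

## 1 Introduction

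In sparse Gaussian prediction, data $\mathbf Y\sim N_n(\boldsymbol\theta,I_n)$ are used to estimate the density $p(\cdot\mid\boldsymbol\theta)$ of an independent vector $\tilde{\mathbf Y}\sim N_n(\boldsymbol\theta,rI_n)$. The mean lies in the set $\Theta_n(s_n)$ of vectors with at most $s_n$ nonzero entries, where $1\le s_n\le n$. An estimate $\hat p$ has Kullback–Leibler (KL) risk
$$
\rho_n(\boldsymbol\theta,\hat p)=\mathbb E\log\frac{p(\tilde{\mathbf Y}\mid\boldsymbol\theta)}{\hat p(\tilde{\mathbf Y}\mid\mathbf Y)}.
$$
We fix $r\in(0,\infty)$ and write $v=r/(1+r)$ and $\ell_n=\log(n/s_n)$. Mukherjee and Johnstone (2015) proved that, as $s_n/n\to0$,
$$
\inf_{\hat p}\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p)\sim\frac{s_n\ell_n}{1+r}=(1-v)s_n\ell_n. \tag{1.1}
$$
We use (1.1) only to interpret our upper bounds as minimaxity statements.

The first estimator to reach (1.1) was a thresholding rule. Mukherjee and Johnstone (2022) reached it with a discrete prior that depends on $s_n$. Ročková (2023) obtained the minimax rate for spike-and-slab priors with Laplace slabs, including hierarchical versions that adapt to $s_n$.

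The Horseshoe prior (Carvalho et al., 2010) with global scale $\tau>0$ draws the coordinates independently from
$$
\theta_i\mid\lambda_i\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i\sim\frac{2}{\pi(1+\lambda^2)}\,d\lambda\ \text{ on }(0,\infty). \tag{1.2}
$$
Its estimation theory covers rates (van der Pas et al., 2014, 2017), the exact constant (Ghosh and Chakrabarti, 2017) and higher-order terms (Han, 2026). The predictive theory is due to Zhai and Ročková (2026). Their main result, Theorem 2.1 of that paper, takes $\tau=\tau_{n,\alpha}:=(s_n/n)\ell_n^\alpha$ with $\alpha\in[0,1/2]$. It states that, as $s_n/n\to0$, the Bayes predictive density $\hat p_\tau$ satisfies
$$
\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p_\tau)\le\Big(1+\frac{2}{\sqrt\pi\,\ell_n^{1/2-\alpha}}\Big)\frac{s_n\ell_n}{1+r}+\tilde C_n, \tag{1.3}
$$
where $\tilde C_n$ is an explicit, eventually positive remainder of order $s_n\log\ell_n$. Theirs is the only earlier proof we know. It estimates ratios of confluent hypergeometric integrals in four regimes (signal or noise, large or small observation), one of which splits again at $r=1$. It also needs a mixture bound on the loss, called Horseshoe spectroscopy.

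Our first contribution is a proof of (1.3) from two elementary lemmas. One replaces the marginal density by an explicit envelope. The other bounds the change in that envelope when the signal is rescaled. Since the second bound is pointwise, the risk is never split by the size of the observation, the size of the signal, or the value of $r$. The only Gaussian integral left to evaluate is $\mathbb E|Z|$.

Several ingredients are borrowed. The expression of the risk through marginal densities is Lemma 2 of George et al. (2006). Writing both of its terms with a common Gaussian variable, and treating signal and noise coordinates separately, follows Mukherjee and Johnstone (2015, 2022). The integral behind our envelope appears in Carvalho et al. (2010) and is analysed in detail by van der Pas et al. (2014, 2017). The view of a sparse marginal as a Gaussian plus a small heavy-tailed component is developed by McCullagh and Polson (2018). We prove the forms we need. The step that shortens the argument is the pointwise inequality of Lemma 2.2.

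Our second contribution concerns unknown sparsity. The same lemmas strengthen the adaptive theorem of Zhai and Ročková, and show that their hierarchical prior attains (1.1) over all of $\Theta_n(s_n)$.

Section 2 treats fixed $\tau$, Section 3 treats the hierarchical prior, and Section 4 concludes. Appendices A and B contain the whole proof of (1.3). Appendix C proves the adaptive results.

## 2 Separable Horseshoe Prior

For fixed $\tau$, the predictive density is a product and its risk is a sum of univariate risks $\rho(\theta_i)$. Let $\phi$ be the standard normal density, and let $m_\tau$ be the marginal density of $Y_i$ under (1.2). The standard risk decomposition, proved in Appendix A.1, reads
$$
\rho(\theta)=\mathrm{KL}\big(N(\theta/\sqrt v,1)\,\|\,m_{\tau/\sqrt v}\big)-\mathrm{KL}\big(N(\theta,1)\,\|\,m_\tau\big). \tag{2.1}
$$

### 2.1 Envelope of the Marginal Density

Define
$$
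q(x)=\frac{\phi(0)}{\pi(1+x^2)},\qquad g_\tau(x)=\max\{\phi(x),\,\tau q(x)\}.
$$

**Lemma 2.1 (Envelope).** *For all $\tau>0$ and $x\in\mathbb R$,*
$$
e^{-\tau}g_\tau(x)\le m_\tau(x)\le16\,g_\tau(x).
$$

*Proof.* See Appendix A.2. ∎

The factor $16$ will be paid only on the signal coordinates. The factor $e^{-\tau}$ will be paid on all $n$ coordinates, so it matters that it is close to one.

### 2.2 Cost of Rescaling the Signal

Let $0<\tau\le1$. We have $\phi(u)\ge\tau q(u)$ exactly when $u^2/2-\log(1+u^2)\le\log(\pi/\tau)$. The left side is convex in $u^2$, vanishes at zero and tends to infinity. Hence $g_\tau=\phi$ on an interval $[-t_\tau,t_\tau]$ and $g_\tau=\tau q$ outside it, where
$$
t_\tau^2/2=\log(\pi/\tau)+\log(1+t_\tau^2). \tag{2.2}
$$
The threshold $t_\tau$ exceeds one and decreases in $\tau$.

**Lemma 2.2 (Rescaling).** *Let $0<\tau\le1$ and $\theta,z\in\mathbb R$. With $y=\theta+z$ and $x=\theta/\sqrt v+z$,*
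$$
\log\frac{g_\tau(y)}{g_\tau(x)}\le b_\tau(z):=(1-v)\frac{t_\tau^2}{2}+(1-\sqrt v)\,t_\tau|z|+\log\frac1v .
$$

*Proof.* See Appendix A.3. ∎

The bound does not involve $\theta$, and its first term carries the minimax constant. Put $B_\tau=\mathbb E\,b_\tau(Z)$ for $Z\sim N(0,1)$. As $\tau\to0$, (2.2) gives $t_\tau^2\sim2\log(1/\tau)$. Substituting this back into (2.2) gives $t_\tau^2/2=\log(1/\tau)+O(\log\log(1/\tau))$. Since $\mathbb E|Z|=\sqrt{2/\pi}$, we obtain, as $s_n/n\to0$,
$$
B_{s_n/n}=(1-v)\ell_n+\frac{2}{\sqrt\pi}(1-\sqrt v)\sqrt{\ell_n}+O(\log\ell_n). \tag{2.3}
$$
Implied constants depend only on $r$.

### 2.3 Exact Minimaxity with Known Sparsity

**Theorem 2.1.** *Under the prior (1.2) with any $0<\tau\le1$,*
$$
\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p_\tau)\le s_n(B_\tau+\log16)+\frac{n\tau}{\sqrt v}. \tag{2.4}
$$
*In particular, let $\tau=\tau_{n,\alpha}$ with $\alpha\in[0,1/2]$. Once $n/s_n$ exceeds a constant depending only on $r$,*
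$$
\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p_\tau)\le\Big(1+\frac{2}{\sqrt\pi\,\ell_n^{1/2-\alpha}}\Big)\frac{s_n\ell_n}{1+r}. \tag{2.5}
$$

*Proof.* See Appendix B. ∎

**Remark 2.1.** Inequality (2.5) is (1.3) under the same hypotheses, with $\tilde C_n$ removed. Neither $s_n\to\infty$ nor a bound on the signal sizes is required.

**Remark 2.2.** The bound (1.3) gives the minimax constant only for $\alpha<1/2$. Display (B.3) in the proof gives it for every $\alpha\in[0,1)$, including the calibration $\alpha=1/2$ familiar from estimation.

## 3 Adaptation to Unknown Sparsity

Following Zhai and Ročková, give $\tau$ the density $ne^{-n\tau}$ on $(0,\infty)$. Denote the resulting Bayes predictive density by $\hat p_H$. Their analysis averages fixed-$\tau$ losses over the posterior of $\tau$, which must then be controlled from both sides. We apply the risk decomposition directly to the hierarchical prior, so that only integrals against the hyperprior occur.

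**Lemma 3.1 (Reduction to the support).** *Let $\boldsymbol\theta$ have support $S$ of size $k$, and define*
$$
G(\mathbf x)=\int_0^\infty\prod_{i\in S}g_\tau(x_i)\;ne^{-n\tau}\,d\tau .
$$
*With $\mathbf Z\sim N_n(0,I_n)$, $\mathbf Y=\boldsymbol\theta+\mathbf Z$ and $\mathbf X=\boldsymbol\theta/\sqrt v+\mathbf Z$,*
$$
\rho_n(\boldsymbol\theta,\hat p_H)\le k\log32+\log\frac2{\sqrt v}+\mathbb E\log\frac{G(\mathbf Y)}{G(\mathbf X)}.
$$

*Proof.* See Appendix C.1. ∎

Let $\Theta_n(s_n,c)$ consist of the vectors in $\Theta_n(s_n)$ whose nonzero entries satisfy the theta-min condition $|\theta_i|>c\sqrt{2\log n}$.

**Theorem 3.1.** *For every $c>1$ and all $n$ larger than a constant depending only on $c$,*
$$
\sup_{\boldsymbol\theta\in\Theta_n(s_n,c)}\rho_n(\boldsymbol\theta,\hat p_H)\le s_n\Big(6+\frac32\log\frac1v\Big).
$$

*Proof.* See Appendix C.2. ∎

**Remark 3.1.** Theorem 3.1 of Zhai and Ročková assumes $c>\sqrt6$ and gives the bound $C(1+r)^{-1}s_n\sqrt{\ell_n}\,(1+o(1))$ as $s_n/n\to0$. It follows from the theorem above because $\ell_n\to\infty$.

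The next result needs no condition on signal strength.

**Theorem 3.2.** *For all $1\le s_n\le n$,*
$$
\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p_H)\le s_n(B_{s_n/n}+5)+\log\frac2{\sqrt v}.
$$
*If $s_n/n\to0$, the right side equals $(1+o(1))\,s_n\ell_n/(1+r)$.*

*Proof.* See Appendix C.3. ∎

**Remark 3.2.** Since $\hat p_H$ does not depend on $s_n$, it attains (1.1) adaptively. The adaptive bound of Ročková (2023) has the optimal order. We are not aware of an earlier adaptive result with the exact constant in this model.

## 4 Concluding Remarks

Apart from being a scale family, the Horseshoe enters our proofs only through Lemma 2.1. The minimax constant has a simple source. The function $-\log g_\tau$ grows quadratically up to a height of about $\log(1/\tau)$ and logarithmically afterwards. Multiplying its argument by $\sqrt v$ removes at most a fraction $1-v=1/(1+r)$ of the quadratic part, and at most a constant from the logarithmic part. We have not optimized the lower-order terms.

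## Appendix A. Proof of Lemmata in Section 2

### A.1 Risk Decomposition

Let $\tau$ have any distribution $\Pi$ on $(0,\infty)$, possibly a point mass, and let $\hat p$ be the Bayes predictive density. Put
$$
M_w(\mathbf x)=\int\prod_{i=1}^n m_{\tau/\sqrt w}(x_i)\,\Pi(d\tau).
$$
Dividing $\boldsymbol\theta$ by $\sqrt w$ divides its global scale by $\sqrt w$. Thus $M_w$ is the marginal density of an observation from $N_n(\boldsymbol\theta/\sqrt w,I_n)$.

Let $\phi_n$ be the $N_n(0,I_n)$ density and set $\mathbf x=\sqrt v(\mathbf y+\tilde{\mathbf y}/r)$. Expanding the squares gives
$$
\phi_n(\mathbf y-\boldsymbol\theta)\,p(\tilde{\mathbf y}\mid\boldsymbol\theta)=A(\mathbf y,\tilde{\mathbf y})\,\phi_n(\mathbf x-\boldsymbol\theta/\sqrt v),
$$
where $A$ does not depend on $\boldsymbol\theta$. Integrating against the prior gives
$$
M_1(\mathbf y)\,\hat p(\tilde{\mathbf y}\mid\mathbf y)=A(\mathbf y,\tilde{\mathbf y})\,M_v(\mathbf x).
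$$
Divide the first identity by the second, and take logarithms and expectations. Since $\sqrt v(\mathbf Y+\tilde{\mathbf Y}/r)\sim N_n(\boldsymbol\theta/\sqrt v,I_n)$,
$$
\rho_n(\boldsymbol\theta,\hat p)=\mathrm{KL}\big(N_n(\boldsymbol\theta/\sqrt v,I_n)\,\|\,M_v\big)-\mathrm{KL}\big(N_n(\boldsymbol\theta,I_n)\,\|\,M_1\big). \tag{A.1}
$$
Both terms are finite, because Lemma 2.1 bounds $M_w$ below by a positive multiple of $\phi_n$. The case of one coordinate and fixed $\tau$ is (2.1). ∎

### A.2 Proof of Lemma 2.1

Write $a=x^2/2$ and $\kappa=(1+\lambda^2\tau^2)^{-1}$. Given $\lambda$, the observation is $N(0,1/\kappa)$. Changing variables from $\lambda$ to $\kappa$,
$$
\frac{m_\tau(x)}{\phi(0)}=\mathbb E\big[\sqrt\kappa\,e^{-\kappa a}\big]=\int_0^1e^{-\kappa a}\,\omega(\kappa)\,d\kappa,
\qquad
\omega(\kappa)=\frac{\tau}{\pi\sqrt{1-\kappa}\,(1-\kappa+\tau^2\kappa)} .
$$

*Lower bound.* Jensen's inequality and an integration by parts give
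$$
-\log\mathbb E\sqrt\kappa\le\frac12\mathbb E\log(1+\lambda^2\tau^2)
\le\frac1\pi\int_0^\infty\frac{\log(1+\lambda^2\tau^2)}{\lambda^2}\,d\lambda
=\frac1\pi\int_0^\infty\frac{2\tau^2\,d\lambda}{1+\lambda^2\tau^2}=\tau .
$$
Since $\kappa\le1$, it follows that $m_\tau\ge e^{-\tau}\phi$.

Next, $1-\kappa+\tau^2\kappa\le\max(1,\tau^2)\le e^\tau$, so $\omega\ge\tau e^{-\tau}/\pi$. Also
$$
\int_0^1e^{-\kappa a}\,d\kappa=\frac{1-e^{-a}}{a}\ge\frac1{1+a}\ge\frac1{1+x^2}.
$$
Hence $m_\tau\ge e^{-\tau}\tau q$ as well.

*Upper bound.* We have $\int_0^1\omega=\mathbb E\sqrt\kappa\le1$ and $\omega(\kappa)\le(\tau/\pi)(1-\kappa)^{-3/2}$. Therefore
$$
\frac{m_\tau(x)}{\phi(0)}\le e^{-a}+\frac\tau\pi J,\qquad J=\int_0^1\frac{e^{-\kappa a}-e^{-a}}{(1-\kappa)^{3/2}}\,d\kappa .
$$
On $[0,1/2]$ the integrand is at most $2^{3/2}e^{-\kappa a}$. On $[1/2,1)$ it is at most $ae^{-a/2}(1-\kappa)^{-1/2}$, by the mean value theorem. Thus
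$$
J\le2^{3/2}\min(1/2,1/a)+\sqrt2\,ae^{-a/2}.
$$
Using $ae^{-a/2}\le2/e$ and $a^2e^{-a/2}\le16/e^2$,
$$
(1+x^2)J=(1+2a)J\le\sqrt2\,\big(5+2/e+32/e^2\big)<15 .
$$
So $m_\tau\le\phi+15\tau q\le16g_\tau$. ∎

### A.3 Proof of Lemma 2.2

Write $t=t_\tau$. By (2.2),
$$
h(u):=-\log\frac{g_\tau(u)}{\phi(0)}=\frac12\min(u^2,t^2)+\log\frac{1+\max(u^2,t^2)}{1+t^2}.
$$
When $u$ is replaced by $\sqrt v\,u$, each of $\min(u^2,t^2)$ and $1+\max(u^2,t^2)$ keeps at least a fraction $v$ of its value. Hence
$$
h(x)-h(\sqrt v\,x)\le(1-v)\frac{t^2}2+\log\frac1v .
$$
The function $h$ is continuous, with $|h'|\le t$ on $(-t,t)$ and $|h'(u)|=2|u|/(1+u^2)\le1<t$ for $|u|>t$. Since $\sqrt v\,x-y=-(1-\sqrt v)z$,
$$
h(\sqrt v\,x)-h(y)\le(1-\sqrt v)\,t|z| .
$$
Adding the two inequalities gives $h(x)-h(y)\le b_\tau(z)$. ∎

## Appendix B. Proof of Theorem 2.1

### B.1 Signal Case: $\theta\ne0$

Write both divergences in (2.1) with the same $Z\sim N(0,1)$, setting $Y=\theta+Z$ and $X=\theta/\sqrt v+Z$. The two terms $\mathbb E\log\phi(Z)$ cancel. Lemma 2.1, the inequality $g_{\tau/\sqrt v}\ge g_\tau$ and Lemma 2.2 then give
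$$
\rho(\theta)=\mathbb E\log\frac{m_\tau(Y)}{m_{\tau/\sqrt v}(X)}
\le\mathbb E\log\frac{16\,g_\tau(Y)}{e^{-\tau/\sqrt v}g_\tau(X)}
\le B_\tau+\log16+\frac\tau{\sqrt v}. \tag{B.1}
$$

### B.2 Noise Case: $\theta=0$

The second divergence in (2.1) is nonnegative, and $m_{\tau/\sqrt v}\ge e^{-\tau/\sqrt v}\phi$ by Lemma 2.1. Hence
$$
\rho(0)\le\mathbb E\log\frac{\phi(Z)}{m_{\tau/\sqrt v}(Z)}\le\frac\tau{\sqrt v}. \tag{B.2}
$$

### B.3 Conclusion

Summing (B.1) over at most $s_n$ coordinates and (B.2) over the others proves (2.4).

Now let $\tau=\tau_{n,\alpha}=e^{-\ell_n}\ell_n^\alpha$ with $\alpha\in[0,1)$. For $\ell_n\ge1$ we have $s_n/n\le\tau\le1$, so $B_\tau\le B_{s_n/n}$. Also $n\tau=s_n\ell_n^\alpha$. By (2.3) and (2.4),
$$
\frac1{s_n}\sup_{\boldsymbol\theta\in\Theta_n(s_n)}\rho_n(\boldsymbol\theta,\hat p_\tau)
\le(1-v)\ell_n+\frac2{\sqrt\pi}(1-\sqrt v)\sqrt{\ell_n}+O(\log\ell_n+\ell_n^\alpha). \tag{B.3}
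$$
The right side of (2.5), divided by $s_n$, is $(1-v)\ell_n+\frac2{\sqrt\pi}(1-v)\ell_n^{1/2+\alpha}$. It exceeds the first two terms of (B.3) by at least
$$
\frac2{\sqrt\pi}(\sqrt v-v)\,\ell_n^{1/2+\alpha}.
$$
Since $\sqrt v>v$, this margin dominates $O(\log\ell_n+\ell_n^\alpha)$ as $\ell_n\to\infty$, uniformly in $\alpha$. This proves (2.5). ∎

## Appendix C. Proof of Results in Section 3

We use the notation of Lemma 3.1. The argument of Appendix A.3 also applies to $q$, because $1+vx^2\ge v(1+x^2)$ and $\log(1+u^2)$ is $1$-Lipschitz. It gives
$$
\log\frac{q(Y_i)}{q(X_i)}\le\log\frac1v+(1-\sqrt v)|Z_i| . \tag{C.1}
$$

### C.1 Proof of Lemma 3.1

We bound the two terms of (A.1). For $i\notin S$ we have $X_i=Z_i$, so Lemma 2.1 gives
$$
M_v(\mathbf X)\ge\prod_{i\notin S}\phi(Z_i)\int_0^\infty\prod_{i\in S}g_{\tau/\sqrt v}(X_i)\;ne^{-n(1+v^{-1/2})\tau}\,d\tau .
$$
Substitute $\sigma=(1+v^{-1/2})\tau$. Then $\tau/\sqrt v\ge\sigma/2$, so $g_{\tau/\sqrt v}\ge g_\sigma/2$. Also $d\tau/d\sigma\ge\sqrt v/2$. The integral is therefore at least $2^{-k}(\sqrt v/2)\,G(\mathbf X)$, and
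$$
\mathrm{KL}\big(N_n(\boldsymbol\theta/\sqrt v,I_n)\,\|\,M_v\big)\le k\log2+\log\frac2{\sqrt v}+\mathbb E\log\frac{\prod_{i\in S}\phi(Z_i)}{G(\mathbf X)} .
$$

KL divergence does not increase when both distributions are replaced by their marginals on $S$. By Lemma 2.1, that marginal of $M_1$ is at most $16^kG$. Hence
$$
\mathrm{KL}\big(N_n(\boldsymbol\theta,I_n)\,\|\,M_1\big)\ge-k\log16+\mathbb E\log\frac{\prod_{i\in S}\phi(Z_i)}{G(\mathbf Y)} .
$$
Subtracting proves the lemma. ∎

### C.2 Proof of Theorem 3.1

We have $\tau q\le g_\tau\le\max(1,n\tau)\,g_{1/n}$ and $\int_0^\infty(n\tau)^k\,ne^{-n\tau}d\tau=k!$. Therefore
$$
G(\mathbf X)\ge\frac{k!}{n^k}\prod_{i\in S}q(X_i),\qquad G(\mathbf Y)\le(1+k!)\prod_{i\in S}g_{1/n}(Y_i).
$$
It follows that
$$
\log\frac{G(\mathbf Y)}{G(\mathbf X)}\le\log2+\sum_{i\in S}\Big(\log\frac{q(Y_i)}{q(X_i)}+R_i\Big),
\qquad R_i=\log\max\Big\{1,\frac{n\phi(Y_i)}{q(Y_i)}\Big\}.
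$$
The term $R_i$ vanishes unless $|Y_i|<t_{1/n}$. It never exceeds $\log(2\pi n)$, because $(1+y^2)e^{-y^2/2}\le2$.

Since $t_{1/n}\sim\sqrt{2\log n}$ and $c>1$, the Gaussian tail bound gives, for large $n$ and every $i\in S$,
$$
\mathbb ER_i\le\varepsilon_n:=\log(2\pi n)\exp\Big\{-\tfrac12\big(c\sqrt{2\log n}-t_{1/n}\big)^2\Big\}=n^{-(c-1)^2+o(1)} .
$$
By Lemma 3.1 and (C.1),
$$
\rho_n(\boldsymbol\theta,\hat p_H)\le k\Big(\log32+\log\frac1v+\sqrt{2/\pi}+\varepsilon_n\Big)+\log\frac4{\sqrt v}.
$$
The theorem follows from $\max(k,1)\le s_n$, $\varepsilon_n\to0$ and $\log128+\sqrt{2/\pi}<6$. ∎

### C.3 Proof of Theorem 3.2

Put $\eta=s_n/n$. For $\sigma\ge\eta$ we have $g_\sigma=\max(g_\eta,\sigma q)$. Apply Lemma 2.2 to the first entry of this maximum and (C.1) to the second. This gives
$$
g_\sigma(Y_i)\le e^{b_\eta(Z_i)}g_\sigma(X_i)\qquad\text{for all }\sigma\ge\eta .
$$
Now use $g_\tau\le g_{\tau+\eta}$ and substitute $\sigma=\tau+\eta$. The shift multiplies the exponential density by $e^{n\eta}=e^{s_n}$, so
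$$
G(\mathbf Y)\le e^{s_n}\int_\eta^\infty\prod_{i\in S}g_\sigma(Y_i)\;ne^{-n\sigma}\,d\sigma
\le\exp\Big\{s_n+\sum_{i\in S}b_\eta(Z_i)\Big\}\,G(\mathbf X).
$$
Lemma 3.1 then yields
$$
\rho_n(\boldsymbol\theta,\hat p_H)\le k(B_\eta+\log32)+s_n+\log\frac2{\sqrt v}.
$$
Since $k\le s_n$ and $1+\log32<5$, the first assertion follows. The second follows from (2.3). ∎
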